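# Deterministic equivalents as lower bounds in kernel regression: designs, lattices, and data selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of kernel ridge regression (KRR) on i.i.d. inputs is predicted by a deterministic equivalent. This prediction exceeds the error that the spectrum of the kernel forces. The excess, which includes the double descent peak, is usually attributed to the randomness of the sample, and in one dimension a grid can remove it.

We prove that for isotropic kernels in high dimension no regular design removes it. For a Gaussian process target in dimension $d$, every estimator has test error at least $1-d^{-\gamma}$ times the deterministic equivalent. A design is regular if its number of close pairs and its quadrature error are at most $\exp(d^\gamma)$ times those of Monte Carlo. The bound is deterministic and non-asymptotic. It covers typical lattices, and every subset of a regular pool up to $d^\gamma$ times larger than the label budget, hence every active learning rule on such a pool. When the noise is not negligible, independent uniform points attain the bound, so they are optimal in this class with leading constant one. The proof shows that a design can beat the formula only by scattering plane waves backwards, and that backscattering vanishes in high dimension.

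## 1 Introduction

### 1.1 Background

Suppose that we observe $y_i=f_*(u_i)+\varepsilon_i$ at $n$ points and fit $f_*$ by KRR. For i.i.d. inputs, Misiakiewicz and Saeed [MS24] prove under concentration assumptions that the test error is multiplicatively close to an explicit function of the kernel eigendecomposition. Their formula comes from the Marchenko–Pastur equation, and their proof uses the independence of the inputs throughout.

In many applications the inputs can be chosen. One may place them on a lattice, or select them from an unlabeled pool. Such designs are meant to suppress the fluctuations that the Marchenko–Pastur equation describes. So does the deterministic equivalent measure the difficulty of the regression problem, or only the cost of sampling at random? We show that in high dimension it measures the former, over a broad class of designs.

### 1.2 The deterministic equivalent for a stationary kernel

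We scale space so that there is one observation per unit volume. The domain is $D=[0,\ell]^d$ and the budget is $n=\ell^d$. The kernel is
$$K(u,u')=\int_{\mathbb R^d}\xi(q)\,e^{2\pi i\langle q,u-u'\rangle}\,dq .$$
The target is a centered Gaussian process with covariance $K$, and the noise is $\mathsf N(0,\lambda)$. KRR with ridge $\lambda$ is then the best estimator for every design.

For eigenvalues $(\xi_j)$, the formula of [MS24] is written in terms of the solution $\lambda_*$ of $n=\lambda/\lambda_*+\sum_j\xi_j/(\xi_j+\lambda_*)$. Its average over our target equals $n\lambda_*$. With periodic boundary conditions the eigenvalues are $\xi(k/\ell)/n$, $k\in\mathbb Z^d$. Replacing the sum by an integral, the predicted test error is the positive solution $\mathsf R=\mathsf R(\xi,\lambda)$ of
$$\frac{\lambda}{\mathsf R}+\int\frac{\xi(q)}{\xi(q)+\mathsf R}\,dq=1. \tag{1}$$

For instance, let $\xi$ be the indicator of a set of volume one. Then $\mathsf R\sim\sqrt\lambda$ as $\lambda\to0$. For an interval in dimension one, the integer grid has error about $2\lambda$. A good design can thus gain an unbounded factor.

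### 1.3 Summary of main results

**A lower bound for chosen inputs.** Let $\xi$ be radial and nonincreasing. Theorem 1 gives
$$\min_{U\subseteq W,\ |U|\le n}\mathcal R(U)\ \ge\ (1-d^{-\gamma})\,\mathsf R$$
for every regular pool $W$, where $\mathcal R(U)$ is the test error of the design $U$. Regularity consists of two upper bounds on two-point statistics. The statement involves no randomness in the inputs.

**Optimality of random points.** Theorem 2 shows that i.i.d. points attain $\mathsf R$. Hence (1) is also the asymptotic value of the optimal design problem over this class.

**Two examples.** The double descent peak of band-limited regression survives every regular design. For noiseless Matérn interpolation, function values on regular designs are worse than optimal linear measurements by an explicit factor, which is $\pi^2/4$ for eigenvalue decay $j^{-2}$.

**Scope.** We do not prove the lower bound for all designs. Heavily clustered sets, among them the cubic grid, are excluded, although we expect the bound to hold for them. The exponent $\gamma$ is very small. The result concerns the large-sample regime $n\ge d^{6d}$, and errors are averaged over the target.

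### 1.4 Related literature

Equation (1) goes back to Sollich's approximation of Gaussian process learning curves [SH02]. It also appears in the analysis of random spreading sequences [TH99]. Dimension-free proofs are given in [CM24, MS24], and local laws for non-separable features in [FMPW26, MM26]. For band-limited fields with a cubic spectrum, [NCV08] obtain the Marchenko–Pastur law as $d\to\infty$. All these works assume independent samples.

The classical lower bounds for arbitrary designs are due to Micchelli and Wahba [MW81] and, with noise, to Plaskota [Pla96]; see [Rit00]. They hold for arbitrary linear measurements and miss the Marchenko–Pastur excess. Random points are known to be optimal up to constants or logarithms in many problems; see the surveys [SU23, KU26]. Rates for the maximal information gain are given in [JAT26], and [Bar26] proves lower bounds on sampling distortion for specially constructed spaces. We know of no earlier result that identifies (1) as a lower bound for deterministic designs.

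The closest precedents are in discrete geometry. Random quantizers are asymptotically optimal in high dimension [Zad82]. Random lattices asymptotically minimize Gaussian pair energies that are not too steep [CdCI18]. A general decorrelation principle is proposed in [TS06]. The test error differs from a pair energy because it involves the inverse kernel matrix, and so correlations of all orders. Our proof borrows two ideas from mathematical physics. One is to differentiate a symmetry, as in a Ward identity. The other is to rule out negative overlaps, as in Talagrand's positivity principle [Tal03].

## 2 Test error of a design

### 2.1 Setting and definitions

Throughout, $\xi\ge0$ is integrable, radial, and nonincreasing in $|q|$. For a finite set $U\subset D$, let $\mathbf K$ be the kernel matrix and $k_u=(K(u',u))_{u'\in U}$. The test error at a uniform point of $D$ is
$$\mathcal R(U)=\lambda+\frac1n\int_D\big(K(u,u)-k_u^*(\mathbf K+\lambda)^{-1}k_u\big)\,du .$$
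It is nondecreasing in $\xi$, because revealing an independent component of the target can only help. We write $V(r)$ for the volume of a ball of radius $r$.

### 2.2 Assumptions

For a set $W\subset D$ with $N$ points, put
$$\hat\mu(Q)=\sum_{w\in W}e^{2\pi i\langle Q,w\rangle},\qquad \hat\nu(Q)=\hat\mu(Q)-\frac Nn\int_De^{2\pi i\langle Q,u\rangle}du .$$

**Assumption 1 (Regular pool).** The set $W$ is *$M$-regular* if $N\le Mn$ and the following hold.

(a) *(Close pairs.)* Whenever $V(r)\ge2^{-d}$,
$$\#\{(w,w')\in W^2:\ 0<|w-w'|\le r\}\le e^M\,\frac{N^2}{n}\,V(r).$$

(b) *(Quadrature.)* Whenever $2^{-d}\le V(r)\le3^d$,
$$\int_{|Q|\le r}|\hat\nu(Q)|^2\,dQ\le e^M\,N\,V(r).$$

Up to scaling, the integral in (b) is the squared worst-case error of equal-weight quadrature for functions of bandwidth $r$. Independent uniform points satisfy both bounds in expectation without the factor $e^M$. A regular set may be arbitrarily better than random in either respect.

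### 2.3 The main theorem

**Theorem 1 (The deterministic equivalent is a lower bound).** There are absolute constants $\gamma>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\ell\ge d^6$, and $\lambda\ge d^{-\gamma}\mathsf R>0$. Let $W$ be $d^\gamma$-regular. Then every $U\subseteq W$ with $|U|\le n$ satisfies
$$\mathcal R(U)\ge(1-d^{-\gamma})\,\mathsf R .$$

For a Gaussian target, the posterior covariance depends only on the points that were queried. The bound therefore applies to every sequential rule that labels at most $n$ distinct points of $W$, including rules that look at earlier labels.

**Theorem 2 (Random points attain the bound).** Let $\int\xi=1$ and $\lambda>0$, and let $U$ consist of $n$ independent uniform points of $D$. In every dimension,
$$\limsup_{\ell\to\infty}\ \mathbb E\,\mathcal R(U)\le\big(1+4(1+1/\lambda)^5\,0.94^d\big)\,\mathsf R .$$

## 3 Examples

### 3.1 Two classical designs

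**Selection from a random pool.** Let $W$ consist of $N$ independent uniform points, with $n\le N\le Mn$. Then $W$ is $M$-regular with probability at least $1-Cde^{-M}-C(2^d+\log n)/N$; see Appendix C.2. Theorem 1 holds for all subsets at once, so it covers greedy, determinantal and leverage score selection, as well as exhaustive search. Together with Theorem 2, this gives the following.

**Corollary 1.** Fix $\lambda>0$. Let $\mathcal R_{\rm opt}$ be the infimum of $\mathcal R(U)$ over subsets of size at most $n$ of $d^\gamma$-regular pools. Then
$$\lim_{d\to\infty}\ \sup_{\xi:\int\xi=1}\ \limsup_{\ell\to\infty}\ \Big|\frac{\mathcal R_{\rm opt}}{\mathsf R}-1\Big|=0 .$$

**Lattices.** Let $\Lambda$ have covolume one. Suppose that $\Lambda$ and its dual $\Lambda^*$ each have at most $\frac12e^MV(r)$ nonzero points of norm at most $r$, for all $r$, where $M\ge2$. Then $\Lambda\cap D$ is $M$-regular for large $\ell$. Condition (a) is immediate. Condition (b) holds because $N^{-1}|\hat\nu|^2dQ$ converges vaguely to the counting measure of $\Lambda^*\setminus\{0\}$.

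For a Haar-random lattice these point counts have mean $V(r)$ and variance at most $CV(r)$ [Sie45, Rog56]. The hypothesis therefore holds with probability tending to one as $M\to\infty$.

### 3.2 Two classical kernels

**Band-limited functions.** Let $\xi$ be the indicator of the ball of volume one, and fix $\lambda>0$. Then
$$\mathsf R=\tfrac12\big(\lambda+\sqrt{\lambda^2+4\lambda}\big)\ge\sqrt\lambda,$$
and as $d\to\infty$ no regular design does better.

Isotropy is essential here. Take a lattice $\Lambda$ as above, and replace the ball by the Voronoi cell of $\Lambda^*$. This leaves $\mathsf R$ unchanged. But now $\mathbf K=I$ on $\Lambda$, and the test error tends to $\lambda+\lambda/(1+\lambda)$. So regularity alone does not make a design behave like a random one.

**Noiseless Matérn interpolation.** Fix $\alpha>1$, and take $\lambda=0$ and $\xi(q)\propto(1+\ell^2|q|^2)^{-\alpha d/2}$. After rescaling, this is one fixed Matérn kernel on the unit cube, with eigenvalues of order $j^{-\alpha}$. The high frequencies play the role of a ridge, as in [MS24].

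**Corollary 2.** With the infimum taken over $d^\gamma$-regular sets $U$ of at most $n$ points,
$$\liminf_{d\to\infty}\ \liminf_{\ell\to\infty}\ \inf_U\ \frac{\mathcal R(U)}{\int_{V(|q|)>1}\xi(q)\,dq}\ \ge\ (\alpha-1)\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}.$$

The denominator is asymptotically the error of the $n$ best linear measurements. The Micchelli–Wahba bound gives only $1$ on the right side.

## 4 Outline of the proofs

### 4.1 Notation

The *level* of a frequency is $s(q)=\log V(|q|)$. The ball $\Omega_a=\{s\le a\}$ has volume $e^a$ and radius $L_a=L_0e^{a/d}$, with $L_0\asymp\sqrt d$. In polar coordinates $dq=e^s\,ds\,dv$, where $v=q/|q|$ is uniform on the sphere. We set
$$c(q,q')=\langle v,v'\rangle,\qquad \xi(q)=A(s(q)),\qquad b_a=e^{-a}1_{\Omega_a}.$$
For a design $U$, define
$$e_q=(e^{2\pi i\langle q,u\rangle})_{u\in U},\qquad \mathbf K_\phi=\int\phi(q)\,e_qe_q^*\,dq,\qquad \mathbf G=(\mathbf K_\xi+\lambda)^{-1},$$
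$$\mathcal G(q,q')=e_q^*\mathbf Ge_{q'},\qquad F(q)=\mathcal G(q,q)/n .$$
If $\xi$ is bounded, Plancherel's theorem gives $\int_{\mathbb R^d}k_uk_u^*\,du=\mathbf K_{\xi^2}$. Hence
$$\mathcal R(U)\ge\mathcal R^-(\xi,\lambda):=\lambda+\int\xi-\int\xi^2F. \tag{2}$$

Let $T(x)=\lambda+\int x\xi/(x+\xi)$, so that $T(\mathsf R)=\mathsf R$. Since $(T(x)-\lambda)/x$ is nonincreasing,
$$\lambda\,|x/\mathsf R-1|\le|x-T(x)|. \tag{3}$$

We fix the parameters
$$M=d^\gamma,\quad S=d^{1/180},\quad \delta=d^{-1/120},\quad \theta=S\delta=S^{-1/2},\quad m=\lceil14S/\log d\rceil .$$
The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le M^CY$. These constants do not depend on $\gamma$. We take $\gamma$ small in terms of them, and then $d$ large. The operator, Hilbert–Schmidt and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 4.2 Proof strategy

Translating all frequencies conjugates the kernel matrix by a diagonal unitary matrix:
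$$\mathcal G(q+\tau,q'+\tau)=e_q^*\big(\mathbf K_{\xi(\cdot+\tau)}+\lambda\big)^{-1}e_{q'} . \tag{4}$$
For smooth $\xi$, differentiating in the radial direction gives
$$\partial_sF(q)=\frac1n\int\frac{|q|}{|q'|}\,c(q,q')\,\big(-A'(s(q'))\big)\,|\mathcal G(q,q')|^2\,dq' . \tag{5}$$

By the uncertainty principle, the frequencies $q'\approx q$ contribute at least about $|A'|F^2$. The deterministic equivalent corresponds to $F=1/(A+\mathsf R)$, which solves $F'=|A'|F^2$. All other terms with $c\ge0$ have the favorable sign. A design can therefore gain only through *backscattering*, that is, through the mass of $|\mathcal G|^2$ on pairs with $c<0$. The one-dimensional grid gains in exactly this way.

Backscattering cannot be bounded directly, because $\mathbf G$ depends nonlinearly on the design. However, for any bounded matrix $\mathbf G$, a frequency far outside the spectrum scatters into the spectrum essentially only at right angles (Lemma 3). In high dimension, a translation that moves $q$ far outside barely changes the levels of frequencies orthogonal to $q$. We use (4) to carry the estimate back to $q$.

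## A Consequences of regularity

In this appendix $W$ is $M$-regular, $U\subseteq W$, $|U|\le n$, and $\kappa=\max(1,N/n)\le M$. Define
$$J_a(Q)=\mathrm{vol}\big(\Omega_a\cap(\Omega_a+Q)\big),\qquad x_a(Q)=1-\frac{|Q|^2}{2L_a^2}.$$
On the support of $J_a$ we have $x_a\in[-1,1]$.

**Lemma 1.** (i) For $0\le a\le3S$ and $y\in[-1,1]$,
$$\int_{y\le x_a\le y+1/d}|\hat\nu|^2J_a\,dQ\le Ce^MN\,e^{2a-dy^2/2}.$$
(ii) Wherever $J_a(Q)>0$, we have $\partial_a\log(e^{-2a}J_a)\ge-2x_a$.

*Proof.* (i) The intersection lies in a ball of radius $(L_a^2-|Q|^2/4)^{1/2}$, so $J_a\le e^a((1+x_a)/2)^{d/2}$. By Assumption 1(b),
$$\int_{x_a\ge y}|\hat\nu|^2\le e^MN\big(e^a(2-2y)^{d/2}+2^{-d}\big).$$
Multiplying the two bounds gives the claim.

(ii) Center the intersection at the origin. At a boundary point $z$ with outer normal $\mathbf n$,
$$\langle z,\mathbf n\rangle\le L_a-|Q|^2/(4L_a)=L_a(1+x_a)/2 .$$
The divergence theorem gives $dJ_a\le\frac12L_a(1+x_a)\cdot\text{area}$, where $dJ_a$ is the product of $d$ and $J_a$. Also $\partial_aJ_a=(L_a/d)\cdot\text{area}$. Hence $\partial_a\log J_a\ge2/(1+x_a)\ge2-2x_a$. ∎

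**Lemma 2 (High frequencies act as noise).** For all $a\ge0$,
$$\|\mathbf K_{b_a}-I\|_F^2\le C\kappa^2n\,(e^{-a/2}+d^{-1/4}).$$

*Proof.* Passing to a submatrix decreases the left side, so we work with the matrices of $W$. Write $\|f\|_a^2=e^{-2a}\int|f|^2J_a$. Then
$$\|\hat\mu\|_a^2=\|\mathbf K_{b_a}\|_F^2=N+\|\mathbf K_{b_a}-I\|_F^2 .$$

**Step 1: The case $a\ge S$.** Let $\phi\ge b_a$ be smooth and radial, falling from $e^{-a}$ to $0$ between the levels $a$ and $a+1/d$, with $|\partial_s\phi|\le Cde^{-a}$. Its Fourier transform $k$ is radial, and $|k|\le e^{1/d}$. Moreover $\|\hat\mu\|_a^2\le\sum_{w,w'}k(w-w')^2$.

The diagonal contributes at most $e^{2/d}N$. By Assumption 1(a), the other pairs with $V(|w-w'|)\le2^{-d}$ contribute at most $Ce^M\kappa N2^{-d}$. For the remaining pairs, bound $k(r)^2$ by $\int_r^\infty|(k^2)'|$. Their contribution is then at most
$$e^M\kappa N\int_0^\infty|(k^2)'|\,V\,dr=e^M\kappa N\,\frac2d\int|k|\,|\langle u,\nabla k\rangle|\,du\le2e^M\kappa N\,\|\phi\|_{L^2}\|\phi+\partial_s\phi\|_{L^2}.$$
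This is at most $Ce^M\kappa Nde^{-a}$. We conclude that $\|\hat\mu\|_a^2\le N(1+C/d)$.

**Step 2: The case $0\le a\le S$.** Since $J_a\le e^a$, Plancherel's theorem gives $\|\hat\mu-\hat\nu\|_a^2\le\kappa Ne^{-a}$. With Step 1, this yields $\|\hat\nu\|_S^2\le N(1+C/d)$.

On the set $\{x_S\le d^{-1/3}\}$, Lemma 1(ii) gives
$$e^{-2a}J_a\le e^{2Sd^{-1/3}}\,e^{-2S}J_S .$$
On its complement we use $e^{-2a}J_a\le J_S$. By Lemma 1(i), that part of $\|\hat\nu\|_a^2$ is at most $Cde^MNe^{2S-d^{1/3}/2}\le N/d$. Therefore
$$\|\hat\mu\|_a\le\sqrt N\big(1+Cd^{-1/4}+\sqrt\kappa\,e^{-a/2}\big).$$
Squaring and subtracting $N$ completes the proof. ∎

**Lemma 3 (Scattering is at right angles).** Suppose that $\|\mathbf G\|\lesssim1$. For $a,b\in[0,3S]$,
$$\iint_{\Omega_a\times\Omega_b}|\mathcal G|^2\lesssim ne^{a+b}, \tag{6}$$
$$\iint_{\Omega_a\times\Omega_{3S}}c^{2m}|\mathcal G|^2\lesssim ne^{a}. \tag{7}$$

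*Proof.* Write $\mathbf K_a=\mathbf K_{1_{\Omega_a}}$. Lemma 2 gives $\|\mathbf K_a\|_F\lesssim\sqrt ne^a$. The left side of (6) equals $\mathrm{Tr}(\mathbf K_a\mathbf G\mathbf K_b\mathbf G)$, which proves (6).

By (6) with $b=0$, it suffices to prove (7) with $\Omega_{3S}$ replaced by $\Gamma=\Omega_{3S}\setminus\Omega_0$. Define
$$\mathcal T:L^2(\Gamma)\to(\mathbb C^d)^{\otimes m}\otimes\mathbb C^U,\qquad \mathcal Tf=\int_\Gamma f(q)\,v^{\otimes m}\otimes e_q\,dq .$$
The kernel of $\mathcal T^*\mathcal T$ is $c^m\sum_{u\in U}e^{2\pi i\langle q'-q,u\rangle}$, and each summand is a positive operator. Enlarge the sum to $W$, and split $\hat\mu$ into $\hat\nu$ and the integral over $D$. Enlarging that integral to $\mathbb R^d$ gives $(N/n)I$. Thus
$$\mathcal T^*\mathcal T\preceq\kappa I+\Theta,\qquad \Theta(q,q')=c(q,q')^m\,\hat\nu(q'-q).$$

For $q,q'\in\Gamma$ we have $|c(q,q')-x_{3S}(q-q')|\le CS/d$. Lemma 1(i) therefore gives
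$$\|\Theta\|_F^2\le Cde^MNe^{6S}\sup_y\,(|y|+CS/d)^{2m}e^{-dy^2/2}\le Cde^MNe^{6S}(Cm/d)^m\le n ,$$
where we used $(Cm/d)^m\le d^{-m/2}\le e^{-7S}$. Comparing eigenvalues, we obtain $\mathcal T\mathcal T^*\preceq\kappa I+\Theta'$ with $\|\Theta'\|_F\le\sqrt n$.

The integral that we must bound equals $\mathrm{Tr}(\mathcal T\mathcal T^*\mathcal Z)$, where
$$\mathcal Z=\int_{\Omega_a}(v^{\otimes m}\otimes\mathbf Ge_q)(v^{\otimes m}\otimes\mathbf Ge_q)^*\,dq .$$
We have $\mathrm{Tr}\,\mathcal Z\lesssim ne^a$. Since $|c|\le1$, we also have $\|\mathcal Z\|_F\le\|\mathbf G\mathbf K_a\mathbf G\|_F\lesssim\sqrt ne^a$. This proves (7). ∎

We will use (7) together with the inequality
$$e^{-t(1-|c|)/2}\le c^{2m}\qquad\text{for }t\ge S,\ \ \delta\le|c|\le1. \tag{8}$$
To see it, note that $x\mapsto2m\log(1/x)-t(1-x)/2$ is convex and vanishes at $1$. It is nonpositive at $\delta$, because $2m\log(1/\delta)\le S/4$.

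## B Proof of Theorem 1

Scale $\xi$ and $\lambda$ so that $\mathsf R=1$. By (1), $\mathrm{vol}\{\xi>H\}\le(1+H)/H$. Replacing $\xi$ by $\min(\xi,M^3)$ therefore lowers $T(1)$ by at most $M^{-3}$. By (3), it lowers $\mathsf R$ by at most $M^{-2}$, and it does not raise $\mathcal R(U)$. After rescaling again, Theorem 1 follows from (2) and the next statement.

**Proposition 1.** Let $U$ be as in Theorem 1. If $\mathsf R=1$, $\lambda\ge1/M$ and $\xi\le2M^3$, then $\mathcal R^-(\xi,\lambda)\ge1-M^{-2}$.

### B.1 Reduction to a smooth spectrum

Let $\epsilon=M^{-20}$, $e^{s_1}=\epsilon^{-4}$ and $\mathcal I=[-s_1,s_1]$. Since $\xi$ is radial and nonincreasing, we can write $\xi=\int b_a\,\varpi(da)$. The measure $\varpi$ has total mass $\int\xi\le1+2M^3$. Let $\xi_>$ be the part with $a>s_1-1$, and let $A_0$ be the profile of $\xi-\xi_>$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Fix a random variable $Z\in[0,1]$ with a smooth density. Define
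$$\tilde A(s)=\chi(-s-\log d)\Big[\mathbb EA_0(s+\epsilon Z)+\epsilon e^{-s_1}\chi(s-s_1)\Big],\qquad \tilde\lambda=\lambda+\int\xi-\int\tilde\xi .$$
Then $\|\xi-\xi_>-\tilde\xi\|_{L^1}\le CM^3\epsilon$ and $\sup\xi_>\le CM^3\epsilon^4$. Consequently
$$|\tilde T(1)-1|\le\int|\xi^2-\tilde\xi^2|\le CM^6\epsilon .$$

The matrix $\mathbf Z=(\mathbf K_\xi+\lambda)-(\mathbf K_{\tilde\xi}+\tilde\lambda)$ is the off-diagonal part of $\mathbf K_{\xi-\tilde\xi}$. Applying Lemma 2 to the balls that make up $\xi_>$ gives $\|\mathbf Z\|_*\le CM^4\epsilon n$. With $\zeta=\min(\xi,\tilde\xi)$,
$$\mathrm{Tr}\,\mathbf K_{\xi^2}\mathbf G-\mathrm{Tr}\,\mathbf K_{\tilde\xi^2}\tilde{\mathbf G}=\mathrm{Tr}\,\mathbf K_{\xi^2-\zeta^2}\mathbf G-\mathrm{Tr}\,\mathbf K_{\tilde\xi^2-\zeta^2}\tilde{\mathbf G}-\mathrm{Tr}\,\tilde{\mathbf G}\mathbf K_{\zeta^2}\mathbf G\mathbf Z .$$
Here $\|\tilde{\mathbf G}\mathbf K_{\zeta^2}\mathbf G\|\le CM^4$, because $\mathbf K_{\zeta^2}$ is dominated by both $2M^3\mathbf K_\xi$ and $2M^3\mathbf K_{\tilde\xi}$. So $\mathcal R^-$ changes by at most $CM^8\epsilon$.

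We now drop the tildes. It remains to prove $\mathcal R^-\ge1-M^{-3}$ under the following conditions.

- **(P1)** $A$ is smooth, supported in $[-\log d-1,\,s_1+1]$, and nonincreasing on $[-\log d,\infty)$. It satisfies $|A'|+|A''|\lesssim1$.
- **(P2)** $A\gtrsim1$ on $\mathcal I$, and $\int_{s\notin\mathcal I}\xi\le C\epsilon$.
- **(P3)** $\sup\xi$ and $\int\xi$ are at most $3M^3$, $\ \frac1{2M}\le\lambda\le2$, and $|T(1)-1|\le CM^6\epsilon$.

Note that $e^{s_1}\lesssim1$ and $\log d\lesssim1$.

### B.2 Absence of backscattering

Let $\Omega=\{-\log d-1\le s\le s_1+1\}$. We identify operators on $L^2(\Omega)$ with their kernels. Put
$$P(q,q')=\sqrt{\xi(q)}\,\mathcal G(q,q')\sqrt{\xi(q')},$$
so that $0\preceq P\preceq I$. For every weight $\omega\ge0$,
$$\iint\omega(q)|\mathcal G(q,q')|^2\xi(q')=\mathrm{Tr}(\mathbf K_\omega\mathbf G\mathbf K_\xi\mathbf G)\le\frac n\lambda\int\omega . \tag{9}$$

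**Proposition 2.** We have $\iint c^2(1-c)^2|P|^2\lesssim\theta n$. In particular $\iint c_-^2|P|^2\lesssim\theta n$, where $c_-=\max(-c,0)$.

*Proof.* Call an operator *negligible* if it equals $E'+E''$ with $\|E'\|_*\lesssim\theta n$ and $\|E''\|_F^2\lesssim\theta n$.

Let $\Phi$ multiply a kernel by $c(q,q')$. Equivalently, $\Phi(X)=\sum_kv_kXv_k$, where $v_k$ is multiplication by the $k$-th coordinate of $v$. Since $\sum_kv_k^2=1$, the map $\Phi$ preserves $0\preceq X\preceq I$ and contracts all three norms.

**Step 1: Moving each frequency outward.** By (7) and averaging over $t$, there is $t\in[S,2S]$ such that
$$\int_{|s(p)-t|\le2\log d}\int_{p'\in\Omega}c(p,p')^{2m}|\mathcal G(p,p')|^2\,dp'\,dp\lesssim n/S . \tag{10}$$
For $q\in\Omega$ and any $q'$, set
$$\tau=(e^{t/d}-1)q,\qquad p=q+\tau,\qquad p'=q'+\tau,\qquad \bar c=c(p,p').$$
Then $s(p)=s(q)+t$ and $dq\,dq'=e^{-t}dp\,dp'$. Also $|\tau|=(tL_0/d)(1+O(S/d))$. If $q'$ or $p'$ lies in $\Omega$, expanding $|p'-\tau|^2$ gives
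$$s(p')=s(q')+t\bar c+O(S^2/d),\qquad c(q,q')=\bar c+O(S/d). \tag{11}$$

Define
$$Y(q,q')=\sqrt{\xi(q)}\,\mathcal G(p,p')\sqrt{\xi(q')},\qquad Y_1=Y\,1_{|\bar c|>\delta}.$$
Equation (4) and the resolvent identity give
$$\mathcal G(p,p')-\mathcal G(q,q')=\int\mathcal G(p,q''+\tau)\big(\xi(q'')-\xi(q''+\tau)\big)\mathcal G(q'',q')\,dq'' .$$
In operator form, this is
$$(I+Y_1)P=Y-(X_1-X_2)\,\mathcal G\sqrt\xi, \tag{12}$$
where, for $q\in\Omega$ and $q'\in\mathbb R^d$,
$$X_1=\sqrt{\xi(q)}\,\mathcal G(p,p')\big(\xi(q')-\xi(p')\big)1_{|\bar c|\le\delta},\qquad X_2=\sqrt{\xi(q)}\,\mathcal G(p,p')\,\xi(p')\,1_{|\bar c|>\delta}.$$

**Step 2: The last term of (12) is negligible.** On the support of $X_1$, equation (11) gives $q',p'\in\Omega_{s_1+2}$ and $|\xi(q')-\xi(p')|\lesssim\theta$. Since $p\in\Omega_{t+s_1+1}$, the bound (6) gives $\|X_1\|_F^2\lesssim\theta^2n$. Using (9) with $\omega=1_{\Omega_{s_1+2}}$, we get $\|X_1\mathcal G\sqrt\xi\|_*\lesssim\theta n$.

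On the support of $X_2$ we have $s(q')\le s_1+2+t|\bar c|$. Take
$$\omega=e^{-(t+s)/2}\,1_{s\le t+s_1+2}.$$
Then $\int\omega\lesssim1$, and $1/\omega(q')\lesssim e^{t(1+|\bar c|)/2}$ on this support. Changing variables and using (8) and (10), we find
$$\|X_2\,\omega^{-1/2}\|_F^2\lesssim\int_{|s(p)-t|\le2\log d}\int_{p'\in\Omega}e^{-t(1-|\bar c|)/2}\,1_{|\bar c|>\delta}\,|\mathcal G(p,p')|^2\lesssim n/S .$$
With (9), this gives $\|X_2\mathcal G\sqrt\xi\|_*\lesssim\theta n$.

**Step 3: $Y_1$ scatters only forward.** We claim that
$$\iint(1-c)\,|Y_1|^2\lesssim n/S . \tag{13}$$
Where $\bar c<-\delta$, we have $p'\in\Omega_{s_1+2}$. By (7) and (8), this part is $\lesssim e^{-t}e^{t/2}n$.

Where $\bar c>\delta$ and $j\le t(1-\bar c)<j+1$, we have $p'\in\Omega_{s_1+2+t-j}$ and $1-c\le2(j+1)/t$. By (7) and (8), this part is
$$\lesssim\frac{j+1}t\,e^{-t}\,e^{(j+1)/2}\,e^{t-j}\,n .$$
Summing over $0\le j\le t$ proves (13).

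By (6), $\|Y-Y_1\|_F^2\lesssim n$, and $|c|\le2\delta$ on the support of $Y-Y_1$. Together with (13), this shows that $\Phi(Y)-Y_1$ and $\Phi(Y_1)-Y_1$ are negligible.

Next, for any $X$ with $\|X\|\le1$,
$$\Phi(Y_1X)-Y_1\Phi(X)=\sum_k[v_k,Y_1]\,X\,v_k .$$
The squared Hilbert–Schmidt norm of this operator is at most $\sum_k\|[v_k,Y_1]\|_F^2=2\iint(1-c)|Y_1|^2$. So it is negligible too.

**Step 4: Inverting $I+Y_1$.** Put $\mathcal A=I+Y_1$. Apply $\Phi$ to (12) once, and then a second time. Steps 2 and 3 give
$$\mathcal A\,\Phi(P)=Y_1+E_1,\qquad \mathcal A\,\Phi^2(P)=Y_1+E_2,$$
with $E_1$ and $E_2$ negligible.

The first identity reads $\mathcal A(I-\Phi(P))=I-E_1$. Since $\|I-\Phi(P)\|\le1$, we have $\|\mathcal A^*f\|\ge\|(I-E_1^*)f\|$ for all $f$. A negligible operator has $\lesssim\theta n$ singular values above $1/2$. Hence $\mathcal A\mathcal A^*$ has $\lesssim\theta n$ eigenvalues below $1/4$. The same holds for $\mathcal A^*\mathcal A$, because $\mathcal A$ is a compact perturbation of the identity and has index zero.

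So there is an operator $\mathcal A'$ with $\|\mathcal A'\|\le2$ and $\mathcal A'\mathcal A=I-\Pi$, where $\Pi$ is an orthogonal projection of rank $\lesssim\theta n$. For $X=\Phi(P)-\Phi^2(P)$ we obtain
$$X=\Pi X+\mathcal A'(E_1-E_2).$$
Since $\|X\|\le1$, this shows that $X$ is negligible, say $X=E'+E''$. Then $\|X\|_F^2\le\|E'\|_*+\|X\|_F\|E''\|_F$, so $\|X\|_F^2\lesssim\theta n$. The kernel of $X$ is $c(1-c)P$. ∎

### B.3 Concluding the proof of Proposition 1

**Step 1: Forward scattering.** Let $\psi$ be the product of $d$ Fejér probability densities, each with spectrum in $[-d^{-2},d^{-2}]$. Each factor has mass at most $d^{-2}$ outside $[-d^4,d^4]$. Let
$$h=\psi*1_{[-d^4,\,\ell+d^4]^d}.$$
Then $1-1/d\le h\le1$ on $D$. Also $\|h\|_{L^2}^2\le n(1+3/d)$, since $\ell\ge d^6$. Fourier inversion gives
$$\int\hat h(Q)\,\mathcal G(q,q+Q)\,dQ=e_q^*\mathbf G\,\mathrm{diag}(h(u))\,e_q ,$$
which differs from $nF(q)$ by at most $n/(\lambda d)$. By Cauchy–Schwarz and $F\le1/\lambda$,
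$$\frac1n\int_{|Q|_\infty\le d^{-2}}|\mathcal G(q,q+Q)|^2\,dQ\ge F(q)^2-CM^2/d . \tag{14}$$

**Step 2: A differential inequality.** Let $\bar F(s)$ be the average of $F$ over the sphere of level $s$. For $s=s(q)\in\mathcal I$, we split the integral (5) into four regions.

- On $|q'-q|_\infty\le d^{-2}$, the level changes by $O(1/d)$. By (14) and (P1), this region contributes at least $|A'(s)|F(q)^2-M^C/d$.
- The rest of the region $\{c\ge0,\ s(q')\ge-\log d\}$ contributes a nonnegative amount.
- Consider the region $\{s(q')<-\log d\}$. By (P2) and (9), its contribution, integrated in absolute value against $ds\,dv$, is $\lesssim1/d$.
- On the remaining region $c<0$. Since $A\ge0$, we have $|A'|^2\le2A\sup|A''|\lesssim A$. By (P2), (9) and Proposition 2, the integrated contribution is
$$\lesssim\frac1n\iint\xi(q)\,c_-\sqrt{\xi(q')}\,|\mathcal G|^2\le\frac1n\Big(\iint c_-^2|P|^2\Big)^{1/2}\Big(\iint\xi(q)\,1_\Omega(q')|\mathcal G|^2\Big)^{1/2}\lesssim\sqrt\theta .$$

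Averaging over $v$ and using Jensen's inequality, we obtain
$$\bar F'\ge|A'|\,\bar F^2-r\ \ \text{on }\mathcal I,\qquad r\ge0,\qquad\int_{\mathcal I}r\,ds\lesssim\sqrt\theta . \tag{15}$$

**Step 3: Comparison with the deterministic equivalent.** Let $F_*=1/(1+A)$, so that $F_*'=|A'|F_*^2$ on $\mathcal I$. Put $\eta=(\bar F-F_*)/F_*^2$. From (15) and $\bar F^2-F_*^2\ge2F_*(\bar F-F_*)$, we get $\eta'\ge-r(1+A)^2$. So on $\mathcal I$, the function $\eta$ is uniformly within $M^C\sqrt\theta$ of a nondecreasing function.

We have the exact identities
$$\int\xi F+\frac\lambda n\mathrm{Tr}\,\mathbf G=\frac{|U|}n\le1,\qquad\int\xi F_*+\lambda=T(1),\qquad T(1)-\mathcal R^-=\int\xi^2(F-F_*).$$
Let $b=b_{s_1}$. Lemma 2 gives $|\int bF-n^{-1}\mathrm{Tr}\,\mathbf G|\le CM^2\epsilon$. Also $|\int bF_*-1|\le\int b\,\xi\le3M^3\epsilon^4$.

Define the measure $\sigma(ds)=(A+\lambda e^{-s_1})F_*^2e^s\,ds$ on $\mathcal I$. Using (P2), (P3) and $|F-F_*|\le2M$, the identities become
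$$\int\eta\,d\sigma\le CM^6\epsilon,\qquad1-\mathcal R^-\le\int A\eta\,d\sigma+CM^6\epsilon .$$
The function $A$ is nonincreasing on $\mathcal I$. Chebyshev's inequality for oppositely ordered functions therefore gives
$$\int A\eta\,d\sigma\le\frac{\int A\,d\sigma}{\sigma(\mathcal I)}\int\eta\,d\sigma+M^C\sqrt\theta\le CM^9\epsilon+M^C\sqrt\theta .$$
Hence $1-\mathcal R^-\le CM^{-11}+M^Cd^{-1/720}\le M^{-3}$ for small $\gamma$ and large $d$. This proves Proposition 1 and Theorem 1. ∎

## C Proofs for random points and the examples

### C.1 Proof of Theorem 2

We use three standard facts. For a Poisson process $\mathcal X$ of unit intensity [LP17], the Mecke formula states that
$$\mathbb E\sum_{u\in\mathcal X}f(u,\mathcal X\setminus u)=\int\mathbb Ef(u,\mathcal X)\,du ,$$
and the Poincaré inequality states that
$$\mathrm{Var}f(\mathcal X)\le\int\mathbb E\big(f(\mathcal X\cup u)-f(\mathcal X)\big)^2du .$$
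Beckner's inequality [Bec75] gives $\|f\|_{L^4}^4\le\beta^d\|\hat f\|_{L^{4/3}}^4$, with $\beta=4/(3\sqrt3)$.

Let $g(u,u')$ be the posterior covariance given noisy observations on $\mathcal X\subset\mathbb R^d$. It is the decreasing limit of the covariances obtained from bounded windows. Put
$$g_0=g(0,\cdot),\qquad\bar g=\mathbb Eg_0,\qquad x=\lambda+\bar g(0).$$
Near a typical point of $D$, the set $U$ converges to $\mathcal X$ in total variation on each bounded window. Discarding the points outside the window only increases the error. Therefore $\limsup_\ell\mathbb E\mathcal R(U)\le x$.

**Step 1: Leave-one-out identities.** The posterior mean at $0$ gives the label at $u\in\mathcal X$ the weight
$$\alpha_u=\frac{g^{-u}(0,u)}{\lambda+g^{-u}(u,u)},$$
where $g^{-u}$ omits the point $u$. These weights satisfy $\lambda\sum\alpha_u^2\le g(0,0)$ and $K(0,\cdot)-g_0=\sum\alpha_uK(u,\cdot)$.

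Apply the Mecke formula in a bounded window, and let the window grow. With $C_1=(1+\lambda)^2/\lambda$, we obtain
$$\mathbb E\|g_0\|_{L^2}^2\le C_1,\qquad\hat{\bar g}=\xi\,(1-\hat\psi),\qquad\text{where }\ \psi(u)=\mathbb E\frac{g(0,u)}{\lambda+g(u,u)} . \tag{16}$$

The argument for the first bound also applies to the functional $\int\varphi f_*$ in place of $f_*(0)$. By stationarity, it gives $\int|\hat\varphi|^2\,\mathbb E|\hat g_0|^2\le C_1\int|\hat\varphi|^2\,\mathbb E\hat g_0$ for all real test functions $\varphi$. Hence $\mathbb E|\hat g_0|^2\le C_1\mathbb E\hat g_0$, and so $\mathbb E|\hat g_0|^2\le C_1^2$ almost everywhere.

**Step 2: Concentration of the posterior variance.** Split $g_0=g_1+g_2$ according to the frequency sets $\{\xi>H\}$ and $\{\xi\le H\}$. Both parts have RKHS norm at most one, so they are bounded by one.

The first set has volume at most $1/H$, which gives $\mathbb E\int g_1^4\le C_1^2/H$. By Hölder's inequality, $\|\hat g_2\|_{L^{4/3}}^4\le\int_{\xi\le H}\xi^2\le H$, which gives $\int g_2^4\le\beta^dH$.

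Adding a point $u$ lowers $g(0,0)$ by at most $g_0(u)^2/\lambda$. With $H=C_1\beta^{-d/2}$, the Poincaré inequality gives
$$\mathrm{Var}\,g(0,0)\le16\,C_1\beta^{d/2}/\lambda^2 .$$

**Step 3: The fixed point.** Write $\psi=\bar g/x+z$. By Cauchy–Schwarz, (16) and Step 2, we have $\|z\|_{L^2}\le4C_1\beta^{d/4}/\lambda^3$. The identity in (16) becomes
$$\hat{\bar g}=\frac{x\xi}{x+\xi}\,(1-\hat z).$$
Integrating gives $|x-T(x)|\le\sqrt{1+\lambda}\,\|z\|_{L^2}$. Now apply (3), and note that $\beta^{1/4}<0.94$. ∎

### C.2 Random pools and Corollary 1

Consider the dyadic values of $V(r)$. Condition (b) involves $O(d)$ of them, and Markov's inequality bounds its failure probability by $Cde^{-M}$.

Condition (a) is trivial when $V(r)\ge n$. Otherwise, put $\rho=V(r)/n$. The number of close pairs has mean at most $N^2\rho$ and variance at most $2N^2\rho+4N^3\rho^2$. By Chebyshev's inequality, it exceeds $2N^2\rho$ with probability at most $2/(NV(r))+4/N$. Summing over the dyadic values gives the probability stated in Section 3.1.

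For Corollary 1, we have $\mathsf R\le\lambda+1$, so Theorem 1 gives the lower bound for large $d$. For the upper bound, some regular realization of $n$ independent points has error at most $\mathbb E\mathcal R(U)/\mathbb P(U\text{ is regular})$. Now apply Theorem 2. ∎

### C.3 Proof of Corollary 2

Normalize $\xi$ so that it increases to $e^{-\alpha s(q)}$ as $\ell\to\infty$. The denominator in Corollary 2 then tends to $1/(\alpha-1)$. Fix $H>1$ and $a>0$, and let $\zeta=\min(e^{-\alpha s},H)$. For large $\ell$ we have $\xi\ge(1-1/H)\zeta$, so $\mathcal R(U)\ge(1-1/H)\,\mathcal R^-(\zeta,0)$.

Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_1=\min(\zeta,e^{-\alpha a})$, and let $\mu=\frac12\int\zeta_1$. The function $\zeta_1$ is a mixture of balls of level at least $a$. Let $\Pi$ be the projection onto the eigenvectors of $\mathbf K_{\zeta_1}$ with eigenvalue below $\mu$. Lemma 2 with $\kappa=1$ gives
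$$\mathrm{rank}\,\Pi\le Cn\,(e^{-a/2}+d^{-1/4}).$$

We have $\mathbf K_\zeta+\mu\Pi\succeq\mathbf K_{\zeta_0}+\mu$. Also $\zeta^2-\zeta_0^2\le2e^{-\alpha a}\zeta$ and $\zeta_0^2\le H\zeta$. It follows that
$$\mathrm{Tr}\,\mathbf K_{\zeta^2}\mathbf K_\zeta^{-1}\le2e^{-\alpha a}n+H\,\mathrm{rank}\,\Pi+\mathrm{Tr}\,\mathbf K_{\zeta_0^2}(\mathbf K_{\zeta_0}+\mu)^{-1}.$$

Neither $\mu$ nor the profile of $\zeta_0$ depends on $d$. For large $d$, Proposition 1 therefore applies to $(\zeta_0,\mu)$ after rescaling, and it gives
$$\mathcal R^-(\zeta,0)\ge(1-M^{-2})\,\mathsf R(\zeta_0,\mu)-2e^{-\alpha a}-CH\,(e^{-a/2}+d^{-1/4}).$$
Let $d\to\infty$, then $a\to\infty$, then $H\to\infty$. The right side tends to the solution $\mathsf R$ of
$$\int_0^\infty\frac{dy}{1+\mathsf Ry^\alpha}=1,$$
which is $\mathsf R=\big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\big)^\alpha$. ∎
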